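# Distributed Observers Within a Dimension-Free Factor of the Kalman Filter: One Spare Signal per Cut Suffices and Can Be Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of an $n$-dimensional, jointly detectable, continuous-time linear system is to be estimated by $m$ agents that exchange a prescribed set of scalar signals over an arbitrary fixed directed network. The estimators are linear and time-invariant, of unrestricted order, and their errors are compared frequency by frequency with that of the centralized steady-state Kalman filter. Two cut margins $\delta_1\le\delta_0$ are read off from the Kalman whitening filter. The margin $\delta_0$ counts all signals entering a cut, and $\delta_1$ counts all but one. It is shown that the least achievable ratio of error gains lies between $(1/\delta_0-1)/2$ and $(2/\delta_1)^N$. The exponent $N$ depends on the network and the number of measurements but not on $n$. The spare signal cannot in general be removed: on one strongly connected five-agent network there are systems with $\delta_0$ bounded away from zero for which the least ratio grows exponentially with $n$.

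## I. Introduction

Wang and Morse [1] showed that a jointly observable linear system has an arbitrarily fast distributed observer on every strongly connected graph. Their agents transmit at least $n$ signals each, and their paper closes by raising, among other issues, the amount of information that must cross the network. For a large system one would like this amount to be small and unrelated to $n$. Convergence alone is then a poor criterion, because an observer that rebuilds many states from few signals may amplify noise enormously. We determine, to within one signal per cut, how much communication keeps this amplification bounded independently of $n$.

### A. The Problem

Agents $i\in\mathbf m=\{1,\dots,m\}$, $m\ge2$, observe the system
$$\dot x=Ax+Ew,\qquad y_i=C_ix+v_i, \tag{1}$$
where $x\in\mathbb R^n$, $y_i\in\mathbb R^{p_i}$, $p_i\geq1$, and $w$ and the $v_i$ are noises. Write $y,v,C$ for the stacked quantities and put $p=\sum_ip_i$. We assume throughout that $(C,A)$ is detectable and that $(A,E)$ has no uncontrollable eigenvalue on the imaginary axis. A stable steady-state Kalman filter then exists.

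The agents exchange $q$ scalar *signals*. Each signal has one sender and is heard by a given set of other agents, so both broadcasts and point-to-point links are covered. A *cut* is a nonempty proper subset $S\subset\mathbf m$. Its *capacity* $\kappa(S)$ is the number of signals sent from outside $S$ and heard in $S$. By *the network* we mean the numbers $m,p_1,\dots,p_m$ together with this pattern of signals.

Each agent runs a finite-dimensional time-invariant linear system whose inputs are $y_i$ and the signals it hears. The signals it sends are linear functions of its state and of $y_i$. Its estimate $x_i$ is a linear function of its state and inputs. The family is a *distributed observer* if the interconnection is exponentially stable and if, when $w=0$ and $v=0$, every $x_i-x$ tends to zero from all initial states.

Let $\Phi_i$ be the transfer matrix from $(w,v)$ to $x_i-x$, and let $\Phi_0$ be the corresponding matrix for the Kalman filter. The observer's *loss* is the least $\lambda\in[0,\infty]$ such that
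$$\Phi_i\Phi_i^*\le\lambda^2\,\Phi_0\Phi_0^*\quad\text{on the imaginary axis, for all } i\in\mathbf m .$$
Under white noise of unit intensity, every agent's steady-state error covariance is then at most $\lambda^2$ times that of the Kalman filter. The problem is to estimate $\lambda^\star$, the infimum of the loss over all distributed observers.

### B. Background

Existence and order of distributed observers are treated in [1]–[4], where agents exchange full state estimates. With messages of that size, centralized performance can be approached by high-gain consensus [5]; see [6] for recent work on fixed-gain filters. In [7], messages are shortened by restricting the rank of a centralized gain. Decay exponents at high signal-to-noise ratio under scalar reception are studied in [8].

The closest work is that of Park and Sahai [9]. They use algebraic network coding [10] to characterize stabilizability over linear networks by cut conditions at the unstable eigenvalues. These are rank conditions and give no bound on the noise gain.

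We show that the natural quantitative form of such conditions is necessary for a bounded loss but is not sufficient. It becomes sufficient, for all agents simultaneously and uniformly in $n$, when one signal in each cut is left uncounted. We know of no earlier bound of this kind.

The proof borrows several devices from the theory of bounded analytic functions. These are Carleson's contours and interpolation on level sets [11], the two-threshold stopping time of Bourgain and Treil [12]–[14], and Jones's solution of the $\bar\partial$-equation [15]. The role of the spare signal is analogous to Suárez's theorem that $H^\infty$ has topological stable rank two [16], which we do not use.

Below, $X\lesssim Y$ means $X\le cY$ for a constant $c$. Unless stated otherwise, such constants, and those implied by $O(\cdot)$, depend only on the network. The norm of a function is its supremum norm.

## II. The Centralized Filter

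Let $\Pi$ be the stabilizing solution of $A\Pi+\Pi A'+EE'-\Pi C'C\Pi=0$, and put $K=\Pi C'$ and $A_K=A-KC$. The Kalman filter, its error map and its whitening filter are
$$O_0=(sI-A_K)^{-1}K,\qquad \Phi_0=(sI-A_K)^{-1}[-E\ \ K],\qquad W=I-CO_0 .$$
Direct calculation gives
$$W^{-1}=I+C(sI-A)^{-1}K,\qquad WC(sI-A)^{-1}=C(sI-A_K)^{-1}. \tag{2}$$
The map from $(w,v)$ to the innovation is
$$\Psi=W\,[\,C(sI-A)^{-1}E\ \ \ I\,]=[0\ \ I]-C\Phi_0 .$$
By the Riccati equation, $\Psi\Psi^*=I$ on the imaginary axis. Hence $\|W\|\le1$ and $\|C\Phi_0\|\le2$.

For a matrix $X$ with more than $k$ columns, let $\sigma_k(X)$ be the largest $\sigma$ such that $|X\xi|\ge\sigma|\xi|$ on some subspace of codimension at most $k$. This is the $(k+1)$st smallest singular value. If $X$ has at most $k$ columns, put $\sigma_k(X)=1$. For $J\subset\mathbf m$, let $W_J$ consist of the columns of $W$ belonging to agents in $J$. With $k^+=\max(k,0)$, the *cut margins* are
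$$\delta_0=\inf_{\operatorname{Re}s\ge0}\ \min_S\ \sigma_{\kappa(S)}\big(W_{\mathbf m\setminus S}(s)\big),\qquad
\delta_1=\inf_{\operatorname{Re}s\ge0}\ \min_S\ \sigma_{(\kappa(S)-1)^+}\big(W_{\mathbf m\setminus S}(s)\big).$$

For $\operatorname{Re}s\ge0$, the matrix $C$ maps $\ker(sI-A)$ bijectively onto $\ker W(s)$. Since also $W(\infty)=I$, we have $\delta_0>0$ exactly when
$$\dim\Big(\ker(sI-A)\cap\bigcap_{i\in S}\ker C_i\Big)\le\kappa(S)\quad\text{for all cuts } S \text{ and all }\operatorname{Re}s\ge0 .$$
Thus $\delta_0$ measures how robustly this rank condition holds, and $\delta_1$ measures how robustly it holds with one signal to spare.

## III. The Observer Design Equation

Consider any distributed observer. Let $O_i$ be its transfer matrix from $y$ to $x_i$, and put $H_i=CO_i$. Convergence from all initial states of (1) makes $(I-O_iC)(sI-A)^{-1}$ stable. By (2), $Q_i=(I-H_i)W^{-1}$ is then stable and proper. So every distributed observer satisfies
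$$\boxed{\,H_i+Q_iW=I,\qquad i\in\mathbf m.\,}\tag{3}$$
Moreover $C\Phi_i=[0\ \ I]-Q_i\Psi$. If the loss is $\lambda$, it follows that
$$\|Q_i\|=\|Q_i\Psi\|\le1+\|C\Phi_i\|\le1+2\lambda. \tag{4}$$

Let $S$ be a cut and $i\in S$. The agents in $S$ form a system driven by their own measurements and by $\kappa(S)$ other signals. Hence the columns of $H_i(s)$ belonging to $\mathbf m\setminus S$ have rank at most $\kappa(S)$. This holds away from the poles of that system, and therefore for all $\operatorname{Re}s\ge0$. On the kernel of those columns, (3) gives $|\xi|\le\|Q_i\|\,|W(s)\xi|$. Together with (4), this proves
$$1+2\lambda\ge1/\delta_0. \tag{5}$$

## IV. Distributed Observers

We identify the right half-plane with the unit disc $\mathbb D$ through $z=(s-1)/(s+1)$. Put $f^\dagger(z)=\overline{f(\bar z)}$, and let $\mathcal H$ be the algebra of bounded analytic functions on $\mathbb D$ with $f^\dagger=f$.

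### A. With a Spare Signal

The vector $\mu\in\mathbb R^q$ of signals will be generated by
$$\dot\mu=g\,(-\mu+G\mu+Fy). \tag{6}$$
Here $g>0$, and $G$ is a real constant matrix with $G_{ab}=0$ unless the sender of signal $a$ hears signal $b$. The stable filter $F$ is *local*, meaning that its row $a$ acts only on the measurements of the sender of $a$.

Put $\Theta=(I-G)^{-1}$. Let $\Theta_i$ consist of the rows of $\Theta$ for the signals heard by agent $i$. Let $\Theta_{iJ}$ consist of the columns of $\Theta_i$ for the signals sent from $J$. The first step is the usual network coding argument [10].

**Lemma 1.** *There is a $G$, depending only on the network and with $\|G\|\le1/2$, that has the following property. For every $i$ and every nonempty $J\subset\mathbf m\setminus\{i\}$, some cut $S$ containing $i$ and disjoint from $J$ satisfies $\operatorname{rank}\Theta_{iJ}\ge\kappa(S)$.*

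**Proof of Lemma 1:** Form the graph on the signals with an arc from $b$ to $a$ whenever $G_{ab}$ is free. Let $k$ be the largest number of disjoint paths from signals sent from $J$ to signals heard by $i$. By Menger's theorem, some set $X$ of $k$ signals meets all such paths.

Let $S$ consist of $i$ and of the senders of those signals from which a path avoiding $X$ leads to a signal heard by $i$. Then $S\cap J=\emptyset$, and every signal entering $S$ lies in $X$. Hence $\kappa(S)\le k$.

Setting $G_{ab}=1$ along $k$ disjoint paths and $G_{ab}=0$ elsewhere gives $\Theta_{iJ}$ a $k\times k$ identity submatrix. Thus $\operatorname{rank}\Theta_{iJ}\ge k$ outside a proper algebraic set of matrices $G$. Choose a small $G$ outside the finitely many such sets. ∎

Fix this $G$. Let $M_i(z,F)$ be the matrix
$$\begin{bmatrix}\Theta_iF\\ W(z)\end{bmatrix}$$
with the columns of agent $i$ deleted. The construction rests on the following result, which is proved in Section VI.

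**Proposition 1.** *Let $W\in\mathcal H^{p\times p}$ with $\|W\|\le1$, and let $0<\delta\le1/2$. Suppose that for all $z\in\mathbb D$, all $i$ and all nonempty $J\subset\mathbf m\setminus\{i\}$,*
$$\sigma_{(r-1)^+}(W_J(z))\ge\delta,\qquad\text{where } r=\operatorname{rank}\Theta_{iJ}. \tag{7}$$
*Then there is a local $F\in\mathcal H^{q\times p}$ with $\|F\|\le1$ such that $\sigma_0\big(M_i(z,F(z))\big)\ge\delta^{O(1)}$ for all $z\in\mathbb D$ and all $i$.*

Suppose $\delta_1>0$ and put $\delta=\delta_1/2$. Neither deleting columns nor increasing $k$ decreases $\sigma_k(W_J)$. So Lemma 1 gives (7), and Proposition 1 supplies a filter $F$.

We may take $F$ rational, with $\|F\|\le2$, at the cost of halving the lower bound. Indeed, $W(tz)\to W(z)$ uniformly as $t\uparrow1$, so $F(z)$ can be replaced by $F(tz)$ and then by a Taylor polynomial of $F(tz)$.

Let $T_i$ be the transfer matrix from $y$ to the inputs of agent $i$ under (6). These inputs are $y_i$ and the signals it hears. The matrix $((1+s/g)I-G)^{-1}$ has norm at most $2$ for $\operatorname{Re}s\ge0$, and it tends to $\Theta$ uniformly on bounded sets as $g\to\infty$. Outside some bounded set, $\sigma_0(W(s))\ge1/2$. Consequently, for large $g$,
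$$\|T_i\|\lesssim1,\qquad \sigma_0\begin{bmatrix}T_i(s)\\ W(s)\end{bmatrix}\ge\delta^{O(1)}\quad\text{for }\operatorname{Re}s\ge0 .$$

Apply the corona theorem, recalled in Section V, to the maximal minors of this matrix. Cramer's rule then gives matrices $D_i,Q_i$ over $\mathcal H$ with
$$D_iT_i+Q_iW=I,\qquad \|D_i\|+\|Q_i\|\le\delta^{-O(1)}. \tag{8}$$
These too can be made rational. Approximate them as above, so that the left side is within $1/2$ of $I$, and multiply on the left by its inverse.

Agent $i$ applies $D_i$ to its inputs and feeds the result to a copy of the Kalman filter. The whole observer is a cascade of stable systems, and $O_i=O_0(I-Q_iW)$. Without noise the output of $W$ tends to zero by (2), so $x_i-x\to0$. Finally,
$$\Phi_i=\Phi_0-O_0Q_i\Psi=\Phi_0\Big(I-\begin{bmatrix}0\\ I\end{bmatrix}Q_i\Psi\Big),$$
so the loss is at most $1+\max_i\|Q_i\|$. With (5) and (8), this gives our main theorem.

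**Theorem 1.** *For every network there is a number $N$ with the following property. For every system (1) satisfying the standing assumptions, of any dimension $n$,*
$$\frac12\Big(\frac1{\delta_0}-1\Big)\ \le\ \lambda^\star\ \le\ \Big(\frac2{\delta_1}\Big)^{N},$$
*where $1/0=\infty$.*

The construction does not rely on large signal amplitudes, since the gain from $y$ to $\mu$ is at most $4$. It also tolerates noisy links. Noise added to the received signals reaches $x_i$ through $O_0$ times a matrix of norm $\delta^{-O(1)}$, so the upper bound persists with a larger $N$.

**Corollary 1.** *Suppose each agent broadcasts $k+1$ signals to its neighbors in a strongly connected graph. Then $\lambda^\star\le(2/\varrho)^N$, where $\varrho=\inf_{\operatorname{Re}s\ge0}\sigma_k(W(s))$. The number $\varrho$ is positive exactly when every eigenvalue of $A$ in the closed right half-plane has geometric multiplicity at most $k$.*

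Indeed, every cut has capacity at least $k+1$, so $\delta_1\ge\varrho$. When $A$ is cyclic, two signals per agent therefore give a loss bounded in terms of $\varrho$ and the network alone.

### B. Without a Spare Signal

One might hope to replace $\delta_1$ by $\delta_0$ in the upper bound. In fact no function of $\delta_0$ and the network bounds $\lambda^\star$.

Consider the star with leaves $1,\dots,4$ and hub $5$. Each leaf has one measurement and sends one signal to the hub. The hub has two measurements and broadcasts one signal to the leaves. This network is strongly connected.

**Theorem 2.** *There is a constant $c>0$ such that, for every even $n\geq2$, some observable $n$-dimensional system on this star has the following properties.*

1. *Distributed observers exist, and $\delta_0\ge c$.*
2. *Every distributed observer has $1+\lambda\ge c\,2^{n/2}$. In the $H^2$ norm, it also has $1+\|C\Phi_j\|_2\ge c\,2^{n/2}$ for some leaf $j$, whereas $\|C\Phi_0\|_2=\sqrt{2n}$.*
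3. *If the hub broadcasts a second signal, then $\lambda^\star\le1/c$.*

**Proof of Theorem 2:** Let $n=2k$. Let $\ell$ be the $4\times2$ matrix with rows
$$\ell_1=\ell_2=(1,\ 0),\qquad \ell_3=\ell_4=(z,\ z^2-\tfrac14),\qquad\text{and put } f=\begin{bmatrix}\ell\\ I_2\end{bmatrix}.$$
Expand $f=\sum_af_a(s-1)^a$. Take $E=0$, $C=[f_0\ \cdots\ f_{k-1}]$ and $A=\mathsf J\otimes I_2$, where $\mathsf J$ is the upper $k\times k$ Jordan block with eigenvalue $1$.

The system is observable from the hub. It is also observable from any leaf's measurement together with the sum of the hub's two measurements. So distributed observers exist.

The block columns of $C(sI-A)^{-1}$ are the principal parts of $f/(s-1)^a$ at $s=1$, for $1\le a\le k$. Hence, for stable $X$, the product $XC(sI-A)^{-1}$ is stable exactly when $Xf$ vanishes to order $k$ at $z=0$. By (2) and Schwarz's lemma,
$$\|W(z)f(z)\|\lesssim|z|^k. \tag{9}$$

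Now take $X=[I_4\ \ {-\ell}]$, for which $Xf=0$. By (2), $XW^{-1}$ is stable. Since $E=0$, $W$ is unitary on the imaginary axis, so $\|XW^{-1}\|=\|X\|$. Therefore $|W(z)\xi|\gtrsim|X(z)\xi|$ for all $\xi$.

Let $\xi$ vanish on the agents of a cut $S$. If $5\in S$, then $|X\xi|=|\xi|$. Otherwise $\kappa(S)=1$ and $S$ contains a leaf $j$. Impose the one further condition that $\xi_5$ be a multiple of $\ell_j(z)^*$. Then $|X\xi|\ge|\ell_j\xi_5|\gtrsim|\xi_5|$, and the identity block of $X$ gives $|X\xi|\gtrsim|\xi|$. Thus $\delta_0\gtrsim1$. With a second hub signal the same estimates give $\delta_1\gtrsim1$, and statement 3 follows from Theorem 1.

For statement 2, take any distributed observer, and let $h$ be its $1\times6$ transfer matrix from $y$ to the hub's signal. Leaf $j$ has only two inputs, so
$$H_j=a_je_j'+b_jh$$
for rational columns $a_j,b_j$, where $e_j$ is the $j$th unit vector. After moving a scalar factor into the $b_j$, we may assume that $h$ is a real polynomial row in $z$ that vanishes nowhere. If $h=0$, use $b_j=0$ and any nonzero constant row.

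Write $hf=(h_1,h_2)$. Then
$$\det\begin{bmatrix}\ell_1\\ hf\end{bmatrix}=h_2,\qquad \det\begin{bmatrix}\ell_3\\ hf\end{bmatrix}=zh_2-(z^2-\tfrac14)h_1 .$$
If the first determinant has no zero on $[-\frac12,\frac12]$, the second takes opposite signs at the two ends. This is the parity argument of [17]. So at some $z_0\in[-\frac12,\frac12]$, the row $hf$ is a multiple of the row shared by one pair of leaves.

The nonzero row $h(z_0)$ cannot be a multiple of $e_j'$ for both leaves $j$ of that pair. Choose one for which it is not. Since $H_j$ has no pole at $z_0$, neither does $b_j$, and then neither does $a_j$.

Let $\xi$ be a unit vector with $\ell_j(z_0)\xi=0$. At $z_0$ we have $H_jf\xi=0$, so (3) gives $f\xi=Q_jWf\xi$. As $|f\xi|\ge1$, (9) yields $\|Q_j(z_0)\|\gtrsim2^k$. The bound on $\lambda$ now follows from (4).

On the imaginary axis, $\|Q_j(s)\|\le1+\|C\Phi_j(s)\|$. Poisson's formula and the Cauchy–Schwarz inequality therefore give $\|Q_j(z_0)\|\lesssim1+\|C\Phi_j\|_2$. Finally, $\Pi$ is invertible because $-A$ is stable, and $A_K=-\Pi A'\Pi^{-1}$. Hence $\|C\Phi_0\|_2^2=\operatorname{tr}C\Pi C'=\operatorname{tr}(A-A_K)=2n$. ∎

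## V. Bounded Analytic Functions

This section collects the facts needed for Proposition 1. Put $b_\zeta(z)=(z-\zeta)/(1-\bar\zeta z)$. Distances refer to the hyperbolic metric $d$, defined by $\tanh d(z,\zeta)=|b_\zeta(z)|$, and $\Delta(\zeta,r)$ is the closed hyperbolic disc of radius $r$ about $\zeta$.

A dyadic arc $I$ of the circle, of normalized length $|I|$, has a *box* $\{te^{\mathrm i\vartheta}:e^{\mathrm i\vartheta}\in I,\ 1-|I|\le t<1\}$. Its *tile* $\mathcal T(I)$ is the part of the box where $t\le1-|I|/2$. The tiles cover $\mathbb D$ and have bounded diameter. Their hyperbolic areas are comparable to $1$.

The first three facts below can be found in [18, Chs. VI and VIII]. The fourth is Beurling's projection theorem [19, Ch. III] combined with the two-constants theorem.

**(F1) Corona theorem.** Suppose $f_1,\dots,f_k\in\mathcal H$, $\|f_j\|\le1$, and $\max_j|f_j|\ge t$ on $\mathbb D$, where $0<t\le1/2$. Then $\sum_j f_jg_j=1$ for some $g_j\in\mathcal H$ with $\|g_j\|\le t^{-c(k)}$. The real form follows from the complex one by replacing $g_j$ with $(g_j+g_j^\dagger)/2$.

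**(F2) Packing.** Let $\mathcal F$ be a family of dyadic arcs such that the members lying in any dyadic arc $I$ have total length at most $L|I|$. Then $\sum_{I\in\mathcal F}(1-|b_{\zeta_I}(z)|^2)\lesssim L$ for all $z\in\mathbb D$ and all choices of $\zeta_I\in\mathcal T(I)$.

**(F3) Littlewood–Paley inequality.** If $\tau$ is analytic and $\|\tau\|\le1$, then $\int_{\mathbb D}|\tau'|^2(1-|b_z|^2)\,dA\lesssim1$ for all $z$, where $dA$ is Euclidean area.

**(F4) Two constants.** For each $R$ there is a $c\in(0,1)$ with the following property. If $\tau$ is analytic, $\|\tau\|\le1$, and $|\tau|\le\eta$ on a curve from $z$ to $\partial\Delta(z,\frac14)$, then $|\tau|\le\eta^c$ on $\Delta(z,R)$.

Call a set *$L$-sparse* if it is covered by discs $\Delta(\zeta_j,1)$ such that
$$\sum_j\big(1-|b_{\zeta_j}(z)|^2\big)\le L\quad\text{for all } z\in\mathbb D .$$
The summand equals $\cosh^{-2}d(z,\zeta_j)$, so it changes by a bounded factor when $\zeta_j$ moves a bounded distance. This has two consequences.

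First, a neighborhood of fixed radius of an $L$-sparse set is $O(L)$-sparse. Second, the integral of $\cosh^{-2}d(z,\cdot)$ over an $L$-sparse set, with respect to hyperbolic area, is $O(L)$. Its integral over $\Delta(z,R)$ is $2\pi\log\cosh R$. So *an $O(1)$-sparse set contains no disc of radius larger than a fixed constant.*

## VI. Analysis

The proof of Proposition 1 has three parts. Lemma 2 uses the spare signal to solve the problem on one small disc by a small perturbation. Lemma 4 produces a filter that works everywhere except on small scattered sets. Lemma 5 joins the local perturbations on those sets into one analytic function. Lemmas 4 and 5 both depend on Lemma 3.

**Lemma 2.** *There is an integer $N_0$, depending only on the network, with the following property. Let $W$ and a local $F^0$ be analytic on $\mathbb D$, with norms at most $1$. Let (7) hold and let $0<\theta\le\delta\le1/2$. Let either*

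*(a) $\omega(z)\equiv\mathrm i$, or*

*(b) $\omega(z)=z$, with $W$ and $F^0$ real on the real axis.*

*Then there are real local matrices $\Xi_1,\Xi_2$ with entries in $[-\theta,\theta]$ such that $F=F^0+\Xi_1+\omega\,\Xi_2$ satisfies $\sigma_0(M_i(z,F(z)))\ge\theta^{N_0}$ for all $i$ and all $|z|\le1/2$.*

**Proof of Lemma 2:** Choose the free entries of $\Xi_1,\Xi_2$ independently and uniformly. Write $M_i(z)$ for $M_i(z,F(z))$. It is bounded and Lipschitz on $|z|\le1/2$, with constants $O(1)$.

Let $\nu>6q+1$ be a large integer; no implied constant in this proof depends on it. Put $\rho_l=\theta^{\nu^l}$ and $N_0=\nu^{2m+3}$. Suppose the conclusion fails, so that $|M_i(z)\xi|<\rho_{2m+3}$ for some $i$, some $z$ and some unit vector $\xi=(\xi_j)_{j\ne i}$.

*Separating scales.* There are at most $2m+1$ numbers among $|\operatorname{Re}\xi_j|$, $|\operatorname{Im}\xi_j|$ and $|\operatorname{Im}\omega(z)|$. So one of the intervals $[\rho_{l+1},\rho_l)$, $1\le l\le2m+2$, contains none of them. Write it as $[\rho,a)$, so that $\rho=a^\nu$. Since $a\le\theta^\nu$, any constant multiple of $\theta^{-2}$ is below $1/a$ once $\nu$ is large.

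If $|\operatorname{Im}\omega(z)|\ge a$, put $\mathbb F=\mathbb C$ and $e=2$. Otherwise we are in case (b) with $|\operatorname{Im}z|<\rho$, and we put $\mathbb F=\mathbb R$ and $e=1$. In that event replace $z$ by $\operatorname{Re}z$, where $M_i$ is real, and replace $\xi$ by the longer of its real and imaginary parts.

In either event, set to zero those real and imaginary parts of blocks that are shorter than $\rho$, and renormalize. We obtain a unit vector $\xi$ over $\mathbb F$, supported on a nonempty $J\subset\mathbf m\setminus\{i\}$, with
$$|M_i(z)\xi|\lesssim\rho,\qquad |\xi_j|\ge a\ \text{ for } j\in J .$$

*Discretizing.* Move $z$ to a point of a fixed $\rho$-net of $\{|z|\le\frac12,\ |\operatorname{Im}\omega|\ge a\}$ if $e=2$, or of $[-\frac12,\frac12]$ if $e=1$. The net has $O(\rho^{-e})$ points, and the last display remains true.

Let $r=\operatorname{rank}\Theta_{iJ}$. Let $V$ be spanned over $\mathbb F$ by the right singular vectors of $W_J(z)$ with singular values below $\delta$. Then $\xi$ is within $O(\rho/\delta)$ of $V$, so $V\neq0$. By (7), $1\le\dim V\le r-1$.

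Up to scalars of modulus one, the unit vectors of $V$ have a $\rho$-net with $O(\rho^{-e(r-2)})$ points. Replacing $\xi$ by a point of this net, we obtain
$$|\Theta_iF(z)\xi|\le\rho/a,\qquad|\xi_j|\ge a/2\ \text{ for } j\in J. \tag{10}$$
Neither net depends on $\Xi_1,\Xi_2$.

*Counting.* Fix net points $z$ and $\xi$ satisfying the second part of (10). In each block $j\in J$ choose a coordinate of $\xi$ of modulus at least $a/(2\sqrt p)$. Condition on all columns of $\Xi_1,\Xi_2$ other than those of the chosen coordinates.

The entries of $F(z)\xi$ for signals sent from $J$ are then independent, and each has density at most $a^{-4}$ on $\mathbb F$. Indeed, for $\mathbb F=\mathbb C$ each is uniform on a parallelogram of area at least $\theta^2a^3/p$. For $\mathbb F=\mathbb R$ the density is at most $\sqrt p/(\theta a)$.

Using a nonsingular $r\times r$ submatrix of $\Theta_{iJ}$, we see that (10) has probability $O(a^{-6r}\rho^{er})$. Summing over both nets gives
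$$O\big(\rho^{-e}\rho^{-e(r-2)}a^{-6r}\rho^{er}\big)=O(\rho^ea^{-6q})=O(2^{-\nu}).$$
There are $O(1)$ choices of $i,J,l$ and $\mathbb F$. For large $\nu$ the probability of failure is thus less than one. ∎

The next lemma is a discrete form of Jones's construction [15].

**Lemma 3.** *Let $Z$ be $L$-sparse, with centers $\zeta_j$. Let $\gamma$ be measurable, vanish off $Z$, and satisfy $(1-|z|)|\gamma|\le1$. Then $\bar\partial u=\gamma$ has a continuous solution $u=\sum_j\varphi_ju_j$ in which*

- *the $\varphi_j$ are analytic on $\mathbb D$ and $\sum_j|\varphi_j|\le L$;*
- *each $u_j$ is analytic on the Riemann sphere outside $\Delta(\zeta_j,1)$, and $|u_j|\lesssim1$ everywhere.*

**Proof of Lemma 3:** Order the $\zeta_j$ by increasing modulus and put
$$\varphi_j(z)=\Big(\frac{1-|\zeta_j|^2}{1-\bar\zeta_jz}\Big)^2e^{-h_j(z)/L},\qquad h_j(z)=\sum_{l\ge j}(1-|\zeta_l|^2)\frac{1+\bar\zeta_lz}{1-\bar\zeta_lz}.$$
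With $a_l=(1-|\zeta_l|^2)^2/|1-\bar\zeta_lz|^2$ we have $\operatorname{Re}h_j\ge\sum_{l\ge j}a_l$. Hence
$$\sum_j|\varphi_j|\le\sum_ja_j\exp\Big(-\frac1L\sum_{l\ge j}a_l\Big)\le\int_0^\infty e^{-t/L}\,dt=L .$$
For $l\ge j$ we have $1-|\zeta_l\zeta_j|^2\le2(1-|\zeta_j|^2)$, so $\operatorname{Re}h_j(\zeta_j)\le2L$. By Harnack's inequality, $|\varphi_j|\gtrsim1$ on $\Delta(\zeta_j,1)$.

Partition the union of the discs into Borel sets $Z_j\subset\Delta(\zeta_j,1)$ and put
$$u_j(z)=\frac1\pi\int_{Z_j}\frac{\gamma(\zeta)}{\varphi_j(\zeta)(z-\zeta)}\,dA(\zeta).$$
The set $Z_j$ has Euclidean diameter $O(1-|\zeta_j|)$, so $|u_j|\lesssim1$. Also $\bar\partial(\varphi_ju_j)=\gamma1_{Z_j}$, and the series converges locally uniformly. ∎

**Lemma 4.** *There is an absolute constant $R$ with the following property. Let $P(z,X)$ be a homogeneous polynomial of degree $D\geq 1$ in $X\in\mathbb C^k$, with coefficients in $\mathcal H$ of norm at most $1$. Suppose that at each $z$ some coefficient has modulus at least $t$, where $0<t\le1/2$. Then there is an $X\in\mathcal H^k$ with $\|X\|\le1/2$ such that $\tau(z)=P(z,X(z))$ satisfies*
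$$\|\tau\|\le1,\qquad\max_{\Delta(z,R)}|\tau|\ge\varepsilon\quad\text{for all } z\in\mathbb D, \tag{11}$$
*with $\varepsilon=t^{O(1)}$. The implied constant depends only on $D$ and $k$.*

**Proof of Lemma 4:** Take a finite grid of small real vectors $X_\alpha$ on which no nonzero polynomial of degree $D$ vanishes identically, and put $f_\alpha=P(\cdot,X_\alpha)$. After replacing $t$ by a fixed power of itself, we have $\|f_\alpha\|\le1$ and $\max_\alpha|f_\alpha|\ge t$ on $\mathbb D$.

*A piecewise constant choice.* Let $\Lambda>1$ be a constant to be fixed. We define stopping arcs recursively, starting with the whole circle. The *label* of a stopping arc $I$ is the first $\alpha$ with $\max_{\mathcal T(I)}|f_\alpha|\ge t$. Its *children* are the maximal dyadic arcs $I'\subset I$ with $\max_{\mathcal T(I')}|f_\alpha|\le t^\Lambda$. They are stopping arcs in turn.

We claim that, for a suitable absolute $\Lambda$, the children of $I$ have total length at most $|I|/2$. Take finitely many children $I'$. Let $V(z)$ be the integral of $\log(1/|b_\zeta(z)|)$ over $\zeta$ in their tiles, with respect to hyperbolic area.

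The children do not overlap, so (F2) and the local integrability of the logarithm give $V\le V_0$ for an absolute $V_0$. The function $V$ is harmonic off the tiles and vanishes on the circle. Since $\log(1/|f_\alpha|)$ is nonnegative and superharmonic, the minimum principle gives
$$\log(1/|f_\alpha|)\ge\Lambda\log(1/t)\,V/V_0\quad\text{on }\mathbb D.$$
On $\mathcal T(I)$ we have $V\gtrsim\sum|I'|/|I|$. Evaluating at a point of $\mathcal T(I)$ where $|f_\alpha|\ge t$ gives $\sum|I'|\lesssim|I|/\Lambda$, which proves the claim.

Let $\Gamma\subset\mathbb D$ be the union of the boundaries of the boxes of the stopping arcs. It is covered by the tiles of those dyadic arcs that lie in a stopping arc and share an endpoint with it.

These arcs satisfy (F2) with $L=9$. Indeed, the stopping arcs inside a dyadic arc $I$ have total length at most $2|I|$, and each contributes at most three times its length. Larger stopping arcs contribute only arcs sharing an endpoint with $I$, of total length at most $3|I|$. Thus $\Gamma$ is $O(1)$-sparse.

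Give each point of $\mathbb D\setminus\Gamma$ the label of the smallest stopping box containing it. This label is locally constant and invariant under conjugation. By the stopping rule, a tile that misses $\Gamma$ and has label $\alpha$ contains a point where $|f_\alpha|\ge t^\Lambda$.

Let $Y=\{z:d(z,\Gamma)\ge4\}$. Fixed neighborhoods of $\Gamma$ contain no large discs, so for an absolute $R$ every disc $\Delta(z,R)$ contains a tile lying in $Y$.

*A meromorphic approximation.* Average the function equal to $X_\alpha$ at points with label $\alpha$ against a smooth radial kernel of hyperbolic radius $1$. The result $\psi$ satisfies $(1-|z|)|\nabla\psi|\lesssim1$. It agrees with the original function outside the $1$-neighborhood of $\Gamma$.

Apply Lemma 3 to each entry of $\bar\partial\psi$, with centers $\zeta_j$ within distance $2$ of $\Gamma$. This gives
$$\psi=\psi_0+\sum_j\varphi_ju_j,$$
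where $\psi_0$ is analytic and $\|\psi_0\|\lesssim1$.

Outside $\Delta(\zeta_j,1)$ we have $u_j=\sum_{l\ge0}c_{jl}b_{\zeta_j}^{-l}$, with $|c_{jl}|\lesssim(\tanh1)^l$ by Cauchy's estimates. Put
$$\chi=\psi_0+\sum_j\varphi_j\sum_{l\le\nu}c_{jl}b_{\zeta_j}^{-l}.$$
On $Y$ every $|b_{\zeta_j}|$ is at least $\tanh2$, so $|\chi-\psi|\lesssim(\tanh1/\tanh2)^\nu$ there. The same bound holds for $\tilde\chi=(\chi+\chi^\dagger)/2$. Hence some $\nu=O(\log(1/t))$ gives
$$|P(z,\tilde\chi(z))-f_\alpha(z)|\le t^\Lambda/2\quad\text{at points of } Y\text{ with label }\alpha .$$

*Clearing denominators.* Let $\beta$ be the Blaschke product with zeros $\zeta_j$, and put $B=(\beta\beta^\dagger)^\nu$. Then $B\tilde\chi\in\mathcal H^k$ has norm $O(1)$. On $Y$,
$$\log(1/|\beta|)\lesssim\sum_j(1-|b_{\zeta_j}|^2)\lesssim1,$$
so $|B|\ge t^{O(1)}$ on $Y$.

Take $X=c_0B\tilde\chi$, where the constant $c_0>0$ is small enough that $\|X\|\le1/2$ and $\|\tau\|\le1$. By homogeneity, $\tau=(c_0B)^DP(\cdot,\tilde\chi)$. So every tile in $Y$ contains a point where $|\tau|\ge t^{O(1)}$, which proves (11). ∎

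**Lemma 5.** *Let $\tau\in\mathcal H$ satisfy (11) with $0<\varepsilon\le1/2$. There is an $\eta=\varepsilon^{O(1)}$ such that $\Omega=\{|\tau|<\eta\}$ has the following properties.*

*(a) The component of $\Omega$ containing $z$ lies in $\Delta(z,\frac14)$.*

*(b) Let $k\ge1$, and let $f_0=f_0^\dagger$ be analytic on $\Omega$ with $|f_0|\le1$. Then there is an $f\in\mathcal H$ with $\|f\|\le\varepsilon^{-O(k)}$ and $|f-f_0|\le\varepsilon^{-O(k)}|\tau|^k$ on $\Omega$.*

**Proof of Lemma 5:** Take $\eta=\varepsilon^{2/c}$, with $c$ as in (F4). Part (a) follows from (F4) and (11).

Let $\{\zeta_j\}$ be a maximal $1$-separated subset of $\Omega$. The function $\tau$ varies by at least $\varepsilon/2$ on $\Delta(\zeta_j,R)$, so
$$\int_{\Delta(\zeta_j,R+1)}|\tau'|^2\,dA\gtrsim\varepsilon^2 .$$
These discs have bounded overlap. By (F3), $\Omega$ is therefore $O(\varepsilon^{-2})$-sparse.

Let $\psi$ be a fixed smooth cutoff function of $|\tau|/\eta$, equal to $1$ where $|\tau|\le\eta/3$ and to $0$ where $|\tau|\ge2\eta/3$. By the Schwarz–Pick lemma, $(1-|z|)|\nabla\psi|\lesssim1/\eta$. Lemma 3 gives a solution of
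$$\bar\partial u=f_0\,\tau^{-k}\,\bar\partial\psi\qquad\text{with }\ \|u\|\le\varepsilon^{-O(k)} .$$
Then $f=\psi f_0-\tau^ku$ is analytic on $\mathbb D$. Both estimates follow, since $|1-\psi|\le(3|\tau|/\eta)^k$. They are preserved when $f$ is replaced by $(f+f^\dagger)/2$. ∎

**Proof of Proposition 1:** Let $\alpha$ range over the ways of choosing one maximal minor from each of $M_1,\dots,M_m$. Let $P_\alpha(z,F)$ be the product of the chosen minors. Each row of $M_i$ is either linear in $F$ or independent of $F$, so $P_\alpha$ is homogeneous in the free entries of $F$, of some degree $D_\alpha\le mp$. With new variables $u_\alpha$, put
$$P(z,F,u)=\sum_\alpha u_\alpha^{\,mp+1-D_\alpha}P_\alpha(z,F).$$
This polynomial is homogeneous in $(F,u)$, and its coefficients lie in $\mathcal H$ and have norm $O(1)$.

Fix $z$ and move it to $0$ by an automorphism of $\mathbb D$. Lemma 2(a), with $F^0=0$ and $\theta=\delta$, gives a bounded constant local $F$ with $\sigma_0(M_i(z,F))\ge\delta^{N_0}$ for all $i$. By the Cauchy–Binet formula, some $|P_\alpha(z,F)|$ is at least $\delta^{O(1)}$. The same is then true of some coefficient of $P$ at $z$.

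Apply Lemma 4 to a constant multiple of $P$. It yields a local $F^0$ over $\mathcal H$ with $\|F^0\|\le1/2$, and a function $\tau$ satisfying (11) with $\varepsilon=\delta^{O(1)}$. Every $P_\alpha$ has a maximal minor of $M_i$ as a factor. So for a constant $c_1$,
$$|\tau(z)|\le c_1\,\sigma_0\big(M_i(z,F^0(z))\big)\quad\text{for all } z\text{ and } i. \tag{12}$$

Let $\eta$ and $\Omega$ be as in Lemma 5, and let $0<\theta\le\delta$. We define a local analytic matrix function $f_0$ on $\Omega$, one component at a time.

- If the component meets the real axis, move one of its real points to $0$ by a real automorphism. By Lemma 5(a) the component then lies in $|z|\le1/2$. Let $f_0$ be the perturbation $\Xi_1+\omega\,\Xi_2$ given by Lemma 2(b).
- If the component lies in the upper half of the disc, move any of its points to $0$ and use Lemma 2(a).
- On the remaining components define $f_0$ by $f_0=f_0^\dagger$.

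Then $f_0=f_0^\dagger$ throughout $\Omega$, $\|f_0\|\lesssim\theta$, and
$$\sigma_0\big(M_i(z,F^0(z)+f_0(z))\big)\ge\theta^{N_0}\quad\text{for all } z\in\Omega\text{ and all } i. \tag{13}$$

Apply Lemma 5(b), with $k=4N_0$, to each free entry of $f_0$ after scaling. This gives a local $f$ over $\mathcal H$ with $\|f\|\le\theta\,\delta^{-O(1)}$ and $\|f(z)-f_0(z)\|\le\theta\,\delta^{-O(1)}|\tau(z)|^{4N_0}$ on $\Omega$. The implied constants do not depend on $\theta$.

We can therefore choose $\theta$ to be a fixed power of $\delta$ for which $\theta\le1/4$, $\|f\|\le1/2$, $2c_1\theta^{1/2}\le\min(\eta,\theta^{1/4})$, and
$$\|\Theta_if\|\le\theta^{1/2},\qquad\|\Theta_i(f-f_0)(z)\|\le\theta^{1/2}|\tau(z)|^{4N_0}\ \text{ on }\Omega .$$

Put $F=F^0+f$, so that $\|F\|\le1$. Where $|\tau(z)|\ge2c_1\theta^{1/2}$, inequality (12) gives $\sigma_0(M_i(z,F(z)))\ge\theta^{1/2}$. At all other points $z\in\Omega$ and $|\tau(z)|\le\theta^{1/4}$, so (13) gives
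$$\sigma_0\big(M_i(z,F(z))\big)\ge\theta^{N_0}-\theta^{1/2}\theta^{N_0}\ge\theta^{N_0}/2 .$$
Both bounds are $\delta^{O(1)}$. ∎

## VII. Concluding Remarks

On a fixed network, the price of distributing the Kalman filter is governed by singular values attached to cuts, up to one signal per cut. With that signal the loss is polynomial in the inverse margin, whatever the dimension of the state. Without it the loss can be exponential in the dimension, even though every cut condition holds with a uniform margin.

The results have several limits. The exponent $N$ given by the proof grows at least exponentially with $m$, and we have not tried to optimize it. The design is centralized, and it gives no bound on the orders of the local filters or on the gain $g$. The lower bounds concern time-invariant linear observers only.

It would be useful to know which networks need the spare signal, and how large the estimators must be to achieve a dimension-free loss.
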